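# All or Nothing: A Short Proof of the Phase Transition in Contextual Bandits with Paid Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Zhang (2026) characterize the minimax regret of adversarial contextual bandits with paid observations, including its phase transition under a budget of free observations. We give a short, self-contained proof of this characterization. The upper bounds use a learner that buys all losses or none, and one telescoping inequality applied twice. The lower bounds use an adversary that never lets the posterior probability of an action being good exceed one half. The bounds hold for adaptive adversaries and the best policy in hindsight, and they match up to universal constants. We use a different algorithm from Gong and Zhang, and show that theirs does not meet its stated bound for this notion of regret.

## 1. Introduction

In a contextual bandit with paid observations, a learner chooses among $K$ actions for $T$ rounds and competes with the best of $N$ policies. It sees only the losses that it asks for. The first $B$ observations are free, and each later one adds $c$ to the regret. Write

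$$L=\ln N,\qquad D=(cKL)^{1/3}T^{2/3},\qquad B_0=D/c .$$

The main result of Gong and Zhang (2026), hereafter GZ, is that the optimal regret has order $D$ for $B\le B_0$ and order $T\sqrt{KL/B}$ for $B\ge B_0$. It consists of their Theorems 2.1, 2.2, 3.1 and 3.2. We prove the four minimax bounds under the same numbers. For $N\ge K\ge2$, they show that the minimax regret for the worst policy class is

$$\Theta\Big(\min\Big\{T,\ \sqrt{TL}+\min\big\{D,\ T\sqrt{KL/B}\big\}\Big\}\Big).\tag{1}$$

**Contributions.**

1. **One algorithm for all upper bounds.** A single coin decides whether to buy the whole loss vector. This removes the action-dependent observation probabilities, the uniform exploration, the scheduling routine and the meta-controller of GZ. The best policy in hindsight is handled by applying the exponential-weights inequality a second time, with no tail bound or union bound.

2. **A lower bound without change of measure.** We follow the learner's posterior under one adversary, using Bayes' rule and convexity. No second instance, Pinsker inequality or divergence chain rule is needed, and all $K\ge2$ are treated together. The argument gives the full rate $D$ stated in Theorem 2.2 of GZ, whose proof ends at $D/(\ln K)^{1/3}$.

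The only outside facts used are the inequalities of Jensen and Hölder, and Hoeffding's lemma. We do not treat the separate regression-oracle model in Section 4 of GZ.

### 1.1. Related work

**Paid observations.** Seldin et al. (2014) introduced the model without contexts. Tsuchiya and Ito (2024) and Baudry et al. (2025) give algorithms that also adapt to stochastic losses. Cheng et al. (2023) found a similar budget threshold for switching costs. Buying the whole vector at random times is the label efficient forecaster of Cesa-Bianchi et al. (2005), who handle adaptive adversaries with martingale tail bounds.

**Exponential weights.** Our telescoping inequality is the standard one for decreasing learning rates (Györfi and Ottucsák, 2007). GZ use it too, and we keep their learning rate. Applying it again to the estimation errors is the auxiliary-sequence device of Nemirovski et al. (2009). Our estimator uses an influence function of the type introduced by Catoni (2012). Related biased estimators appear in Audibert and Bubeck (2010) and Neu (2015).

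**Lower bounds.** Splitting the game among $\log_KN$ contexts follows Agarwal et al. (2012), Seldin and Lugosi (2016) and GZ. Used with the usual hard instance, it loses a factor $\ln K$ in $L$. For ordinary bandit feedback, Chase et al. (2025) obtain $\sqrt{KT\ln(N/K)}$ through an identification problem.

The closest lower bound is that of Bacchiocchi et al. (2026), who show that adaptive adversaries force $\sqrt{KT\ln K}$ in ordinary bandits. The plan of planting many good actions and withdrawing them adaptively appears there. They withdraw an action after a fixed number of plays, compare two instances by the divergence chain rule, and use another construction for small $K$. Their noise is shared among actions, so it would not hide a good action from a learner that sees two losses in one round. We withdraw actions according to the posterior, which makes the comparison of instances unnecessary.

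## 2. Paid Observations

### 2.1. Adversarial Setting

Let $\mathcal A$ be a set of $K\ge2$ actions, and let $\Pi$ be a set of $N\ge2$ maps from contexts to $\mathcal A$. In round $t$, the adversary fixes a context $x_t$, losses $\ell_t(a)\in[0,1]$ and uniformly bounded costs $c_t(a)\ge0$. These may depend on the earlier actions, observation sets and observed losses. The learner sees $x_t$ and $c_t$, and chooses an action $a_t$ and a set $O_t\subseteq\mathcal A$. It then sees $\ell_t(a)$ for $a\in O_t$.

The learning regret and the total regret are

$$\mathfrak L(T)=\mathbb E\Big[\sum_t\ell_t(a_t)-\min_{\pi\in\Pi}\sum_t\ell_t(\pi(x_t))\Big],\qquad 
\mathfrak R(T)=\mathfrak L(T)+\mathbb E\sum_t\sum_{a\in O_t}c_t(a).$$

As in GZ, the minimum is inside the expectation. Let $M=\sum_t|O_t|$ be the number of observations. Our lower bounds use randomized adversaries. By averaging, their coins can be fixed in advance without decreasing $\mathfrak R(T)$.

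### 2.2. Algorithm Design

Write $y_t(\pi)=\ell_t(\pi(x_t))-\frac12$ for the centered loss of a policy.

---

**Algorithm 1** All-or-Nothing Exponential Weights

**Input:** non-increasing rates $\eta_t>0$ and probabilities $p_t\in(0,1]$, which may depend on $c_1,\dots,c_t$.

In each round $t$:

1. Draw $\pi$ from the distribution $w_t(\pi)\propto\exp\big(-\eta_t\sum_{s<t}h_s(\pi)\big)$ and play $\pi(x_t)$.
2. Draw $I_t\sim\mathrm{Bernoulli}(p_t)$. Observe every action if $I_t=1$, and none otherwise.
3. For every $\pi$, set $h_t(\pi)=\eta_t^{-1}\operatorname{arsinh}\big(\eta_tI_ty_t(\pi)/p_t\big)$.

---

We use $\operatorname{arsinh}$ because it controls both exponential moments, for every real $\xi$:

$$e^{\pm\operatorname{arsinh}\xi}=\sqrt{1+\xi^2}\pm\xi\le1\pm\xi+\xi^2/2.\tag{2}$$

### 2.3. Regret Upper Bound

**Lemma 2.1.** If $\eta_t$, $1/\eta_t$ and $1/p_t$ are bounded, then Algorithm 1 satisfies

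$$\mathfrak L(T)\le\mathbb E\Big[\frac{2L}{\eta_T}+\sum_t\frac{\eta_t}{4p_t}\Big].$$

Let $C_t=\sum_ac_t(a)$ and $S_t=\sum_{s\le t}\sqrt{C_s}$. The expected payment in round $t$ is $p_tC_t$, and we balance it against $\eta_t/(4p_t)$.

**Theorem 2.1.** Take $1/\eta_t=(S_t/L)^{2/3}+\sqrt{t/L}$ and $p_t=\min\{1,\sqrt{\eta_t/(4C_t)}\}$, with $p_t=1$ if $C_t=0$. Then

$$\mathfrak R(T)\le3.5\,L^{1/3}\,\mathbb E\big[S_T^{2/3}\big]+2.5\sqrt{TL}.$$

For a uniform cost $c$, the right side is $3.5D+2.5\sqrt{TL}$.

The bound stated by GZ is $4L^{1/3}S_T^{2/3}+4\sqrt{TL}+2$. Appendix A discusses what holds for their algorithm.

### 2.4. Regret Lower Bound

For the lower bounds, assume $N\ge K$ and $T\ge\log_2N$. Remark 3.1 covers the other cases. The actions are $0,\dots,K-1$ and the policies are $0,\dots,N-1$. A context is a pair $(b,j)$ with $b\in\{2,K\}$ and $j\ge1$. On this context, policy $i$ plays the $j$th least significant digit of $i$ in base $b$.

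**Lemma 2.2.** For this policy class and any algorithm:

(a) some adversary forces $\mathfrak L(T)\ge\sqrt{TL}/6$;

(b) for each $\varepsilon\in(0,\frac12]$, some adversary forces

$$\mathfrak L(T)\ge\frac{\varepsilon T}{36}-\frac{48\,\varepsilon^3T}{KL}\,\mathbb EM-\sqrt{TL/2}.$$

In (b), each action starts out good with probability one half. Whenever the observations make an action look better than that, the adversary secretly spoils it with just enough probability to cancel the evidence. The learner therefore never finds an action with an advantage. Unless it observes a great deal, some action is still likely to stay good throughout.

**Theorem 2.2.** For a uniform cost $c>0$ and any algorithm, some adversary forces

$$\mathfrak R(T)\ge\max\Big\{\frac{\sqrt{TL}}6,\ \frac{\min\{T,D\}}{23000}\Big\}.$$

The cap at $T$ is necessary, since a learner that never observes has regret at most $T$.

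## 3. Free Observation Budget

Now let the cost be a uniform $c>0$, and let $B\in[0,KT]$ observations be free. The total regret becomes $\mathfrak R(T)=\mathfrak L(T)+c\,\mathbb E(M-B)_+$.

### 3.1. Lower Bound and Phase Transition

**Theorem 3.1.** For any algorithm, some adversary forces

$$\mathfrak R(T)\ge\max\Big\{\frac{\sqrt{TL}}6,\ \frac{\min\{T,\ D,\ T\sqrt{KL/B}\}}{23000}\Big\},$$

where $T\sqrt{KL/B}=\infty$ if $B=0$.

The terms $D$ and $T\sqrt{KL/B}$ are equal exactly at $B=B_0$, which is the phase transition. GZ have $L/\ln K$ in place of $L$, and subtract $cB$ below the threshold. Their two cases therefore follow, subject to the cap at $T$.

### 3.2. Algorithm Design and Upper Bound

---

**Algorithm 2** All-or-Nothing with a Purchase Limit

1. Set $m=\max\{B,B_0\}$ and $n=\min\{T,\lfloor m/K\rfloor\}$. If $n=0$, play arbitrarily and observe nothing.
2. Otherwise run Algorithm 1 with $p_t=n/T$ and $\eta_t=\sqrt{8Ln}/T$. Once $n$ loss vectors have been observed, stop observing and use $h_t=0$ in all later rounds.

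---

**Theorem 3.2.** Algorithm 2 satisfies

$$\mathfrak R(T)\le\begin{cases}3\max\{D,\sqrt{TL}\}+D-cB,&B\le B_0,\\[2pt]3T\sqrt{KL/B},&B\ge B_0.\end{cases}$$

The first line equals $4D-cB$ whenever $B_0\le KT$. Otherwise the term $\sqrt{TL}$ is unavoidable, by Theorem 3.1. That term appears in the proof of GZ, though not in their statement.

**Remark 3.1.** If $T<\log_2N$, the adversary of Lemma 2.2(a) with $T$ segments of one round forces regret $T/2$. Hence (1) holds for all $T$. If $N<K$, then (1) holds with $N$ in place of $K$. Indeed, the learner need only buy the actions that some policy recommends, and the adversary can use $N$ actions and give the others loss 1.

## 4. Conclusion

The phase transition follows from two estimates. Buying $n$ loss vectors at random times gives learning regret $O(T\sqrt{L/n})$. Against the adversary of Lemma 2.2(b), each observation lowers the regret bound by only $O(\varepsilon^3T/(KL))$. Comparing these with the price $c$ gives (1). We have not optimized the constants in the lower bound, and that bound relies on the adversary being adaptive.

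## A. Discussion

**Comparison to the algorithm of GZ.** Nothing in this appendix is needed for the four theorems. It explains why we changed the algorithm.

The algorithm in Theorem 2.1 of GZ runs exponential weights on the estimates $\hat\ell_t(a)=\ell_t(a)\mathbb I\{a\in O_t\}/p_t(a)$. If $r_t$ is the resulting distribution on actions, it plays from $q_t=(1-\gamma)r_t+\gamma/K$. It observes $a$ with probability $p_t(a)=\min\{1,\sqrt{\eta_tq_t(a)/c_t(a)}\}$.

Lemma C.1 of GZ applies unbiasedness to the best policy as though that policy were known before each round. This is valid for a fixed policy, but not for one chosen in hindsight against an adaptive adversary.

**Proposition A.1.** For the algorithm of GZ:

(a) The expected regret relative to any fixed policy, including payments, is at most

$$\mathbb E\Big[\frac{(1-\gamma)L}{\eta_T}+\frac12\sum_t\eta_t+\frac32\sum_{t,a}\sqrt{\eta_tc_t(a)q_t(a)}\Big]+\gamma T.$$

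With their tuning ($\gamma=1/T$ and $\eta_t$ as in Theorem 2.1), this is at most $3.25L^{1/3}\mathbb E[S_T^{2/3}]+2\sqrt{TL}+1$.

(b) With the same tuning, there are instances with $K=N=2$ on which their stated bound is $O(\sqrt T)$ but $\mathfrak R(T)=\Omega(T^{3/4})$.

Part (a) is the valid form of the untuned inequality in their Theorem 2.1. That inequality is printed with coefficient 1 on the double sum, while its proof gives 2. Coefficient 1 is impossible. For a large uniform cost, the payments alone equal the double sum in expectation. As $c\to\infty$ the learner sees nothing, so its learning regret on constant losses $(0,1)$ tends to $T/2$. The remaining terms are only $O(\sqrt T)$ when $\eta_t=T^{-1/2}$ and $\gamma=1/T$.

## B. Proofs for Section 2

### B.1. Proof of Lemma 2.1

**Lemma B.1.** Let $(\mathcal F_t)$ be a filtration, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Let $Z_t\in\mathbb R^\Pi$ be $\mathcal F_t$-measurable. Let $\beta_t$ and $\eta_t>0$ be $\mathcal F_{t-1}$-measurable, with $\eta_t$ non-increasing. Assume that these variables and $1/\eta_t$ are bounded. Define the distribution $v_t(\pi)\propto\exp(\eta_t\sum_{s<t}Z_s(\pi))$. If $\mathbb E_t\langle v_t,e^{\eta_tZ_t}\rangle\le e^{\eta_t\beta_t}$ for all $t$, then

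$$\mathbb E\max_\pi\sum_tZ_t(\pi)\le\mathbb E\Big[\frac L{\eta_T}+\sum_t\beta_t\Big].$$

*Proof.* Put $G_t=\sum_{s\le t}Z_s$ and $\Psi(\eta,G)=\eta^{-1}\ln\big(N^{-1}\sum_\pi e^{\eta G(\pi)}\big)$. By Jensen's inequality, $\Psi$ is non-decreasing in $\eta$. With $\eta_0=\eta_1$, it follows that

$$\Psi(\eta_t,G_t)-\Psi(\eta_{t-1},G_{t-1})\le\Psi(\eta_t,G_t)-\Psi(\eta_t,G_{t-1})=\eta_t^{-1}\ln\langle v_t,e^{\eta_tZ_t}\rangle.$$

By concavity of the logarithm, the right side has conditional mean at most $\beta_t$. Sum over $t$, and use $\Psi(\eta_0,0)=0$ and $\Psi(\eta_T,G_T)\ge\max_\pi G_T(\pi)-L/\eta_T$. $\square$

*Proof of Lemma 2.1.* Let $\mathbb E_t$ condition on everything that precedes the learner's draws in round $t$, including $x_t$, $c_t$ and $\ell_t$. The variable $\xi=\eta_tI_ty_t(\pi)/p_t$ has conditional mean $\eta_ty_t(\pi)$ and second moment at most $\eta_t^2/(4p_t)$. So (2) gives

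$$\mathbb E_t\,e^{\pm\eta_th_t(\pi)}\le1\pm\eta_ty_t(\pi)+\frac{\eta_t^2}{8p_t}.$$

Since $1+z\le e^z$, Lemma B.1 applies in two ways:

- to $Z_t=-h_t$, for which $v_t=w_t$, with $\beta_t=\eta_t/(8p_t)-\langle w_t,y_t\rangle$;
- to $Z_t=h_t-y_t$, with $\beta_t=\eta_t/(8p_t)$.

The two choices of $Z_t$ add up to $-y_t$, and the maximum of a sum is at most the sum of the maxima. Hence

$$\mathbb E\Big[-\min_\pi\sum_ty_t(\pi)\Big]\le\mathbb E\Big[\frac{2L}{\eta_T}+\sum_t\frac{\eta_t}{4p_t}-\sum_t\langle w_t,y_t\rangle\Big].$$

Finally, $\langle w_t,y_t\rangle=\mathbb E_t\,\ell_t(a_t)-\frac12$. $\square$

### B.2. Proof of Theorem 2.1

*Proof.* We have $1/p_t\le1+2\sqrt{C_t/\eta_t}$ and $p_tC_t\le\frac12\sqrt{\eta_tC_t}$. Adding the payments to Lemma 2.1 gives

$$\mathfrak R(T)\le\mathbb E\Big[\frac{2L}{\eta_T}+\frac14\sum_t\eta_t+\sum_t\sqrt{\eta_tC_t}\Big].$$

Now $\eta_t\le\sqrt{L/t}$, $\eta_t\le(L/S_t)^{2/3}$ and $\sqrt{C_t}=S_t-S_{t-1}$. Therefore

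$$\frac L{\eta_T}=L^{1/3}S_T^{2/3}+\sqrt{TL},\qquad\sum_t\eta_t\le2\sqrt{TL},\qquad\sum_t\sqrt{\eta_tC_t}\le L^{1/3}\!\int_0^{S_T}\!s^{-1/3}ds=\tfrac32L^{1/3}S_T^{2/3}.\tag{3}$$

Substituting these proves the theorem. $\square$

### B.3. Proof of Lemma 2.2

*Proof.* Take $b=2$ for (a) and $b=K$ for (b). Put $d=\lfloor\log_bN\rfloor\le T$ and $r=\lfloor T/d\rfloor$, so that

$$d\ln b\ge L/2,\qquad T/2\le rd\le T.\tag{4}$$

The game has $d$ segments of $r$ rounds, and segment $j$ shows the context $(b,j)$. Any remaining rounds have zero losses. Since $b^d\le N$, every choice of one action from $\{0,\dots,b-1\}$ per segment is made by some policy.

**(a)** This is the classical coin-tossing argument (Cesa-Bianchi and Lugosi, 2006). In each round, a fair coin gives actions 0 and 1 the losses $(0,1)$ or $(1,0)$. All other actions have loss 1. The learner's expected loss in a segment is at least $r/2$. The better action has loss $(r-|W|)/2$, where $W$ is a sum of $r$ independent signs.

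Hölder's inequality gives $r^3=(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4\le3r^2(\mathbb E|W|)^2$. By (4),

$$\mathfrak L(T)\ge d\sqrt{r/12}\ge\sqrt{TL/(48\ln2)}\ge\sqrt{TL}/6.$$

**(b)** At the start of each segment, label each action *good* or *bad* by a fresh fair coin, and set $u(a)=\frac12$. In each round, draw independent Bernoulli losses, with mean $\mu_t(a)=\frac{1-\varepsilon}2$ for good actions and $\mu_t(a)=\frac{1+\varepsilon}2$ for bad ones. Call these two laws $P_{\rm g}$ and $P_{\rm b}$.

After the round, for each observed action with $u(a)=u$ and observed loss $z$, compute

$$u'=\frac{uP_{\rm g}(z)}{P(z)},\qquad\text{where }P=uP_{\rm g}+(1-u)P_{\rm b}.$$

If $u'>\frac12$ and the action is good, a fresh coin keeps it good with probability $1/(2u')$ and otherwise makes it bad. Whatever its label, set $u(a)=\min\{u',\frac12\}$.

*Step 1: the learner gains nothing.* The learner's *view* consists of its random seed and its observations so far. Given the view, the current labels are independent, and $a$ is good with probability $u(a)$. This follows by induction on the rounds. The pair $(a_t,O_t)$ is a function of the view. Each observed loss depends only on its own label, so Bayes' rule keeps the labels independent and replaces $u$ by $u'$. The independent spoiling coins then replace $u'$ by $\min\{u',\frac12\}$.

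Since $u(a)\le\frac12$ always, the learner's expected loss is at least $\frac12$ in every round of a segment.

*Step 2: observations move the posterior slowly.* Let $\varphi(u)=-\ln(4u(1-u))$. This function is convex and nonnegative, decreases on $(0,\frac12]$, and vanishes at $\frac12$. For both values of $z$ we have $P_{\rm g}(z)P_{\rm b}(z)=(1-\varepsilon^2)/4$, so

$$\varphi(u')-\varphi(u)=2\ln(2P(z))-\ln(1-\varepsilon^2).$$

Given the view before the round, $z$ has law $P$, and $\mathbb E[2P(z)]=1+\varepsilon^2(1-2u)^2\le1+\varepsilon^2$. The expected increase is therefore at most $2\ln(1+\varepsilon^2)-\ln(1-\varepsilon^2)\le4\varepsilon^2$. Replacing $u'$ by $\frac12$ cannot increase $\varphi$.

Let $M_j$ be the number of observations in segment $j$, and let $\Phi_j=\sum_a\varphi(u(a))$ at its end. Summing over observations gives

$$\mathbb E\Phi_j\le4\varepsilon^2\,\mathbb EM_j.$$

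*Step 3: some action stays good.* Let $\mathcal E_j$ be the event that no action is good at the end of segment $j$, and let $\bar u$ be the average of the $u(a)$ at that time. If $\bar u\ge\frac1{K+1}$, then

$$\mathbb P(\mathcal E_j\mid\text{view})=\prod_a(1-u(a))\le(1-\bar u)^K\le(1+1/K)^{-K}\le\tfrac49.$$

Otherwise, convexity gives

$$\Phi_j\ge K\varphi(\bar u)\ge K\ln\frac{(K+1)^2}{4K}\ge\frac{K\ln K}6.$$

The last inequality holds because $(K+1)^2K^{-7/6}$ exceeds 4 at $K=2$ and increases for $K\ge2$. Markov's inequality and Step 2 now yield

$$\mathbb P(\mathcal E_j)\le\frac49+\frac{24\,\varepsilon^2\,\mathbb EM_j}{K\ln K}.$$

*Step 4: the regret.* An action that is good at the end of a segment was good throughout it. Hence $\min_\pi\sum_t\mu_t(\pi(x_t))\le r\sum_j\big(\frac{1-\varepsilon}2+\varepsilon\,\mathbb I\{\mathcal E_j\}\big)$, where $\mu_t=0$ after the last segment. Steps 1 and 3, together with (4), give

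$$\mathbb E\Big[\sum_t\ell_t(a_t)-\min_\pi\sum_t\mu_t(\pi(x_t))\Big]\ge r\varepsilon\sum_{j=1}^d\Big(\frac12-\mathbb P(\mathcal E_j)\Big)\ge\frac{\varepsilon T}{36}-\frac{48\,\varepsilon^3T}{KL}\,\mathbb EM.$$

Replacing $\mu_t$ by $\ell_t$ increases the minimum by at most $\max_\pi\sum_tZ_t(\pi)$, where $Z_t(\pi)=(\ell_t-\mu_t)(\pi(x_t))$. Condition on everything before $\ell_t$ is drawn, including the labels. Then $Z_t(\pi)$ is centered and lies in an interval of length 1, so Hoeffding's lemma gives $\mathbb E_te^{\eta Z_t(\pi)}\le e^{\eta^2/8}$. Lemma B.1 with $\eta_t=\sqrt{8L/T}$ and $\beta_t=\eta_t/8$ bounds the expected maximum by $\sqrt{TL/2}$. $\square$

### B.4. Proof of Theorem 2.2

This is the case $B=0$ of Theorem 3.1, proved next.

## C. Proofs for Section 3

### C.1. Proof of Theorem 3.1

*Proof.* Put

$$\rho=\min\{T,D,T\sqrt{KL/B}\},\qquad\varepsilon=\frac{\rho}{60T},\qquad\lambda=\frac{48\,\varepsilon^3T}{KL}.$$

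The three upper bounds on $\rho$ give, in order, $\varepsilon\le\frac12$, $\lambda\le c$ and $\lambda B\le\varepsilon T/72$. Thus $\lambda M\le\varepsilon T/72+c(M-B)_+$.

Let $R$ be the larger of the total regrets against the two adversaries of Lemma 2.2. Parts (a) and (b) give

$$R\ge\sqrt{TL}/6,\qquad R+\sqrt{TL/2}\ge\frac{\varepsilon T}{72}=\frac{\rho}{4320}.$$

Hence $(1+3\sqrt2)R\ge\rho/4320$, and so $R\ge\rho/23000$. $\square$

### C.2. Proof of Theorem 3.2

*Proof.* Suppose first that $n\ge1$. Let $\tau$ be the round in which the $n$th vector is observed, with $\tau=T$ if there is none. Algorithm 2 plays as Algorithm 1 would if all losses after round $\tau$ were $\frac12$. Lemma 2.1 applies to these modified losses, because the event $\{\tau<t\}$ is known before round $t$. Restoring the true losses adds at most $T-\tau$ to the regret, so

$$\mathfrak L(T)\le T\sqrt{2L/n}+\mathbb E(T-\tau).$$

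Keep tossing the coins $I_t$ after $\tau$. Their total $X$ is binomial with mean $n$ and variance at most $n$. Exactly $(X-n)_+$ successes come after $\tau$, so

$$\frac nT\,\mathbb E(T-\tau)=\mathbb E(X-n)_+=\tfrac12\mathbb E|X-n|\le\tfrac12\sqrt n.$$

Since $L\ge\ln2$, we obtain $\mathfrak L(T)\le2.1\,T\sqrt{L/n}$. Either $n=T$ or $n\ge m/(2K)$, and therefore

$$\mathfrak L(T)\le3\max\big\{\sqrt{TL},\ T\sqrt{KL/m}\big\}.$$

This also holds when $n=0$, because then $m<K$ and the right side exceeds $T$.

The algorithm makes at most $Kn\le m$ observations, so it pays at most $c(m-B)$. For $B\le B_0$, use $T\sqrt{KL/B_0}=cB_0=D$. For $B\ge B_0$, nothing is paid, and $B\le KT$ gives $\sqrt{TL}\le T\sqrt{KL/B}$. $\square$

## D. Additional Materials

*Proof of Proposition A.1.* **(a)** Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, Lemma B.1 applies to $Z_t(\pi)=-\hat\ell_t(\pi(x_t))$ with

$$\beta_t=-\langle r_t,\ell_t\rangle+\frac{\eta_t}2\sum_a\frac{r_t(a)}{p_t(a)}.$$

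Bound the maximum from below by its value at the fixed policy, where the estimates are unbiased. Multiply by $1-\gamma$ and use $(1-\gamma)r_t\le q_t$. Uniform exploration adds at most $\gamma T$. The first claim then follows from the coordinatewise bounds

$$\eta_tq_t/p_t\le\eta_tq_t+\sqrt{\eta_tc_tq_t},\qquad c_tp_t\le\sqrt{\eta_tc_tq_t}.$$

The second claim follows from $\sum_a\sqrt{c_t(a)q_t(a)}\le\sqrt{C_t}$ and (3).

**(b)** Take actions 1 and 2 and the two constant policies. Let $k=\lceil\delta T^{3/4}\rceil$ for a small constant $\delta>0$, and let $T$ be large. The adversary uses three phases:

1. For $k$ rounds, the losses are $(0,1)$ and the costs are $(1,0)$.
2. For $k$ more rounds, the losses are $(0,1)$ and the costs are $(0,1)$.
3. If action 2 was observed in phase 2, the next $4k$ rounds have losses $(1,0)$.

All other losses and costs are zero. Thus $S_T=2k$, and the bound stated by GZ is $O(\sqrt T)$.

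Call the cumulative estimated loss of action 2 minus that of action 1 the *lead*. Free actions are always observed, so the lead is $k$ after phase 1, and it does not fall in phase 2. For $k<t\le6k$ we have $\eta_t=\Theta(k^{-2/3})$. Whenever the lead is at least $k$ in these rounds,

$$\frac1{2T}\le q_t(2)\le\frac1{2T}+e^{-\eta_tk}\le\frac1T.$$

So in phase 2, $p_t(2)=\Theta(k^{-1/3}T^{-1/2})=\Theta(\delta^{2/3}/k)$, with absolute constants. Fix $\delta$ so that this is at most $1/(4k)$.

With probability bounded away from zero, action 2 is observed in phase 2, which raises the lead to at least $5k$. The lead then stays at least $k$ throughout phase 3. In that phase the learner loses at least $4k(1-1/T)$ in expectation, while policy 2 loses $2k$ in the whole game. If action 2 is not observed in phase 2, policy 1 has zero loss and the regret is nonnegative. Hence $\mathfrak R(T)=\Omega(k)=\Omega(T^{3/4})$. $\square$
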